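# Control Data Scheduling over Shared Channels: A Square-Root Law for Well-Conditioned Plants of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When linear plants share $z$ communication channels, their control transmissions must be scheduled jointly over plants and over time. We determine how many spare channels make this problem globally approximable, for a finite-horizon quadratic cost with a sparsity penalty. Suppose that each plant has at most $\nu$ unstable modes and that a condition number, defined below, is at most $\gamma$. This number can be bounded independently of the horizon $T$ when no pole lies on the unit circle. We show that $O(1+\sqrt\nu+\gamma/\varepsilon)$ spare channels suffice to come within a factor $1+\varepsilon$ of the global optimum for $z$ channels, whatever the number of plants and the value of $z$. For fixed state dimension, the schedule is computed in time polynomial in the input length, $T$, $\gamma$ and $1/\varepsilon$. The square root is optimal. For every sufficiently large fixed dimension $n$, approximation within $2^{T/n}$ is NP-hard even with $c_0\sqrt n$ spare channels and $\gamma=16$, where $c_0>0$ is an absolute constant.

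## I. Introduction

In a networked control system, only a few remote controllers can transmit at once, and each transmission consumes actuator energy. A scheduler must therefore decide both when each plant is actuated and which plants get the channels. With unstable plants, one poor decision can raise the cost exponentially in the horizon.

*1) Scheduling over One Axis:* Shi et al. [2] and Nishida and Okano [3] choose actuation times for a single plant. Chamon et al. [4] give instance-dependent guarantees for greedy actuator scheduling, and Jiao et al. [5] use a convex relaxation. For several plants on a shared network, Dasgupta and Kundu [6] give sufficient conditions for steering all states to zero.

*2) Scheduling over Both Axes:* Xu et al. [7] treat scalar plants. Zhong et al. [1] formulate the problem for vector plants and analyze an ADMM algorithm. Their guarantee is stationarity for a relaxed problem, which does not bound the distance to the global optimum.

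*3) Rounding with Spare Capacity:* General methods turn a fractional schedule into an integral one if a few extra transmissions per time step are allowed [8]–[11]. We call these *spare channels*. The resulting bounds grow with the horizon (Table I). These methods also presuppose a solution of a relaxation that here has exponentially many variables.

**Table I.** Guarantees for joint scheduling of vector plants.

| Method | Spare channels | Guarantee |
|---|---|---|
| ADMM [1] | $0$ | Stationary point of a relaxation |
| Shapley–Folkman rounding, cf. [8] | $O(T)$ | Rounds a given fractional schedule |
| Independent rounding [9] | $O(\sqrt{z\log T}+\log T)$ | Same |
| Balancing whole schedules [10], [11] | $O(\sqrt T)$ | Same |
| **Theorem 3** | $O(1+\sqrt\nu+\gamma/\varepsilon)$ | Factor $1+\varepsilon$; polynomial time for fixed $n,\gamma$ |
| **Theorem 9** | $c_0\sqrt n$ | Factor $2^{T/n}$ is NP-hard for large fixed $n$ |

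Our main contributions are:

1. We show that every input sequence has a *core* of at most $2\nu$ transmissions. Losses of the other transmissions can be repaired through the core, at a cost controlled by $\gamma$ (Lemma 4).
2. We derive a globally near-optimal algorithm for plants of fixed dimension (Theorem 3). For bounded $\gamma$, its number of spare channels is independent of the horizon, the number of plants and the number of channels.
3. We prove a matching lower bound for single-input plants with identity weights (Theorem 9). Unless P = NP, for fixed $\gamma\ge16$, fixed $\varepsilon$ and large $n$, the achievable ratio drops from exponential in $T$ to $1+\varepsilon$ at $\Theta(\sqrt n)$ spare channels.

The upper bound uses the recent solution of the Komlós conjecture [11]–[13] as a black box.

*Notations:* A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. For an input sequence $u$, we write $\operatorname{supp}u=\{k:u_k\ne0\}$ and $\|u\|_W^2=\sum_ku_k'Wu_k$. The indicator vector of a set $S$ is $\mathbf 1_S$, and $a^+=\max\{a,0\}$. In statements about running time, the data are rational and $T$ is written in unary.

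## II. Problem Formulation

### A. System Model

We use the model of [1]. There are $N$ plants
$$x_{k+1,i}=A_ix_{k,i}+B_iu_{k,i},\qquad k\in\mathcal T=\{0,\dots,T-1\}.$$
Each has state dimension at most $n$, any number of inputs, a given initial state $x_{0,i}$, and weights $Q_i\succeq0$, $R_i\succ0$, $\alpha_i\ge0$. We omit $i$ when discussing one plant. The cost over horizon $h$ is
$$J_h(x_0,u)=\sum_{k=0}^{h-1}(x_k'Qx_k+u_k'Ru_k)+x_h'Qx_h,$$
and $J=J_T$. A plant that may transmit at the times in $S\subseteq\mathcal T$ incurs
$$f_i(S)=\min_{\operatorname{supp}u\subseteq S}J(x_{0,i},u)+\alpha_i|S|.$$

A *schedule* $(S_1,\dots,S_N)$ has cost $\sum_if_i(S_i)$ and *load* $\max_k|\{i:k\in S_i\}|$. Let $\mathrm{OPT}(z)$ be the least cost at load at most $z$. This is the optimal value of problem (2) in [1].

### B. Reformulation

Allowing each plant a probability distribution over sets of times gives
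$$\mathrm{LP}(z)=\min_{y\ge0}\Big\{\sum_{i,S}y_{i,S}f_i(S):\ \sum_Sy_{i,S}=1\ \ \forall i,\quad\sum_i\sum_{S\ni k}y_{i,S}\le z\ \ \forall k\Big\}.\tag{1}$$
Clearly $\mathrm{LP}(z)\le\mathrm{OPT}(z)$. Our bounds on the gap use two parameters.

**Definition 1.** A plant has *type* $(\nu,\gamma)$, with $\nu\le n$ and $\gamma\ge1$, if there are a matrix $W\succ0$ and a subspace $\mathcal U$ of dimension at most $\nu$ such that
$$\min_{\xi\in\mathcal U}J_h(\xi,u)\le\|u\|_W^2\le\gamma J_h(x,u)\tag{2}$$
for all $h\le T$, all states $x$ and all input sequences $u$.

The Hessian of $J$ in $u$ can have an exponentially large condition number. Condition (2) says that, apart from a term of rank at most $\nu$, its condition number relative to $\|\cdot\|_W$ is at most $\gamma$.

**Proposition 2.** Suppose that $A$ has at most $\nu$ eigenvalues of modulus greater than one, counted with multiplicity. Then the plant has type $(\nu,\gamma)$ for the following values of $\gamma$.

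1. If $A$ has no eigenvalue on the unit circle,
$$\gamma=1+\max_{|\lambda|=1}\|Q^{1/2}(\lambda I-A)^{-1}BR^{-1/2}\|^2.$$
2. If in addition $Q\succ0$, then with $\hat A=Q^{1/2}AQ^{-1/2}$, and for any $B$ and $R$,
$$\gamma=(1+\|\hat A\|)^2\max_{|\lambda|=1}\|(\lambda I-\hat A)^{-1}\|^2.$$
3. If the largest Jordan block on the unit circle has size $j$, then $\gamma=O(T^{2j})$, with a constant depending on $A,B,Q,R$.

*Proof.* See Appendix A. ∎

Controllability is not assumed, and the type does not depend on $x_0$ or $\alpha$.

## III. Methodology

**Theorem 3.** There is an absolute constant $C$ with the following property. If all plants have type $(\nu,\gamma)$, then for every positive integer $z$ and every $\varepsilon>0$ there is a schedule with
$$\text{load}\le z+C\Big(1+\sqrt\nu+\frac\gamma\varepsilon\Big),\qquad\text{cost}\le(1+\varepsilon)\,\mathrm{LP}(z)\le(1+\varepsilon)\,\mathrm{OPT}(z).$$
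For fixed $n$ and given $\nu,\gamma$, it can be computed deterministically in time polynomial in the input length, $T$, $\gamma$ and $1/\varepsilon$.

For plants with poles on the unit circle, one may take $\varepsilon=\gamma$. This gives $O(1+\sqrt\nu)$ spare channels and a ratio $1+\gamma$, which is polynomial in $T$ by Proposition 2.

We first record a consequence of (2). Write $J_h(x,u)=\|Fx+Hu\|^2$ by stacking the weighted states and inputs. Let $\Pi$ be the orthogonal projection onto $F\mathcal U$, and put $V=\Pi H$. The left side of (2) equals $\|(I-\Pi)Hu\|^2$. Hence
$$\operatorname{rank}V\le\nu,\qquad Vd=0\ \Longrightarrow\ J_h(0,d)\le\|d\|_W^2.\tag{3}$$

### A. Core Transmissions

**Lemma 4.** Consider a plant of type $(\nu,\gamma)$ and an input sequence $u$. The support of $u$ splits into a *core* $\mathcal C$ with $|\mathcal C|\le2\nu$ and a *flexible set* $\mathcal F$ as follows. For each $k\in\mathcal F$ there is an input sequence $d^k$, supported on $\mathcal C\cup\{k\}$ and equal to $u_k$ at time $k$, such that the numbers $e_k=J(0,d^k)$ satisfy
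$$\sum_{k\in\mathcal F}e_k\le2\gamma J(x_0,u).$$
For fixed $n$, these objects can be found in polynomial time.

*Proof.* Let $S=\operatorname{supp}u$. If $|S|\le2\nu$, take $\mathcal C=S$. Otherwise, for $k\in S$, let $u^k$ be the sequence equal to $u_k$ at time $k$ and zero elsewhere. Put $\omega_k=\|u^k\|_W$ and $a_k=Vu^k/\omega_k$. If all $a_k$ vanish, take $\mathcal C=\emptyset$ and $d^k=u^k$, and apply (3) and (2).

In the remaining case, work in the span of the $a_k$, which has dimension at most $\nu$. Choose $\mathcal C\subset S$ of size $2\nu$ to maximize the determinant of $M=\sum_{t\in\mathcal C}a_ta_t'$. Then $M\succ0$.

Fix $k\in S\setminus\mathcal C$, and put $\tilde M=M+a_ka_k'$ and $\tau=a_k'M^{-1}a_k$. We have
$$\det(\tilde M-a_ta_t')=(1-a_t'\tilde M^{-1}a_t)\det\tilde M.$$
By maximality, the smallest of the $2\nu+1$ numbers $a_t'\tilde M^{-1}a_t$, $t\in\mathcal C\cup\{k\}$, occurs at $t=k$. It equals $\tau/(1+\tau)$, and the numbers sum to at most $\nu$. Hence $\tau\le1$.

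The coefficients $\beta_t=a_t'M^{-1}a_k$ satisfy $\sum_{t\in\mathcal C}\beta_ta_t=a_k$ and $\sum_{t\in\mathcal C}\beta_t^2=\tau$. Set
$$d^k=u^k-\sum_{t\in\mathcal C}\beta_t\frac{\omega_k}{\omega_t}u^t.$$
Then $Vd^k=0$, so (3) gives $e_k\le(1+\tau)\omega_k^2\le2\omega_k^2$. Sum over $k$ and apply (2).

For the computation, try every core of size at most $2\nu$, minimize each $e_k$ by least squares, and keep the core with the smallest sum. This requires neither $W$ nor $\mathcal U$. ∎

The determinant step is the usual maximum-volume argument [14], [15].

Suppose now that each flexible transmission $k$ is granted independently with probability $\theta_k>0$, and let $\zeta_k\in\{0,1\}$ indicate this event. The input
$$\tilde u=u+\sum_{k\in\mathcal F}(\zeta_k/\theta_k-1)d^k$$
uses only the core and the granted times. Its random coefficients are independent and centered, so
$$\mathbb E\,J(x_0,\tilde u)=J(x_0,u)+\sum_{k\in\mathcal F}(1/\theta_k-1)e_k.\tag{4}$$
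All these decisions are made offline.

### B. Channel Allocation

We use the following known result.

*Komlós theorem.* There is an absolute constant $K_0$ such that any vectors $v_j$ with $\|v_j\|\le1$ admit signs $\chi_j\in\{\pm1\}$ with $\|\sum_j\chi_jv_j\|_\infty\le K_0$. For rational vectors, such signs can be found in deterministic polynomial time.

Guo, Fang and Lu proved existence [11] and gave an algorithm with polynomially many arithmetic operations [12]. Polynomial bit complexity, with $K_0=99$, is due to Li; see [13, Secs. 1.1 and 3.1]. Put $K=4K_0$. We need to control a second norm at the same time.

**Lemma 5.** Let $(p_j,q_j)$ be finitely many pairs of vectors with $\|p_j\|\le1$. Let $|q|_w^2=\sum_kw_kq(k)^2$ with $w_k\ge0$. There are signs, computable in polynomial time, such that
$$\Big\|\sum_j\chi_jp_j\Big\|_\infty\le K,\qquad\Big|\sum_j\chi_jq_j\Big|_w^2\le K^2\sum_j|q_j|_w^2.$$

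*Proof.* Discard the coordinates of the $q_j$ with $w_k=0$, and order the pairs so that $|q_1|_w\ge|q_2|_w\ge\cdots$. Let $g_j$ be the Gram–Schmidt residual of $q_j$ in the $w$-inner product. For $g_j\ne0$, choose a rational $r_j$ between $|g_j|_w|q_j|_w$ and twice that value.

Let $\hat q_l$ have coordinates $\langle q_l,g_j\rangle_w/r_j$. They vanish for $j>l$, so the ordering and Bessel's inequality give $\|\hat q_l\|\le1$.

Apply the Komlós theorem to the vectors $(p_l,\hat q_l)/2$. The first bound follows. For $q=\sum_l\chi_lq_l$ we also obtain $|\langle q,g_j\rangle_w|\le K|g_j|_w|q_j|_w$. Expanding $q$ in the orthogonal vectors $g_j$ gives the second bound. ∎

**Lemma 6.** Let all plants have type $(\nu,\gamma)$, let $y^*$ be feasible for (1) with value $f^*$, and let $s>0$. There is a schedule with
$$\text{load}\le z+3+3K\sqrt\nu+3s,\qquad\text{cost}\le(1+2K^2\gamma/s)f^*.$$
For fixed $n$, it is computable in polynomial time from the nonzero entries of $y^*$.

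*Proof.* See Appendix B. ∎

The proof rounds one binary digit at a time, as in [10]. The first bound of Lemma 5 controls the load of the cores. The second controls the cost of refusing flexible transmissions at crowded times, a step related to contention resolution [17].

### C. Solving the Relaxation

**Lemma 7.** Fix $n$, and let all plants have type $(\nu,\gamma)$. For $0<\delta\le1$, a feasible point of (1) with value at most $(1+\delta)\mathrm{LP}(z)$ can be found in time polynomial in the input length, $T$, $\gamma$ and $1/\delta$.

*Proof.* See Appendix C. ∎

The algorithm merges nearby Riccati matrices, as in relaxed dynamic programming [16]. We use (3) to show that only polynomially many survive.

### D. Theoretical Analysis

> **Algorithm 1: Scheduling with spare channels**
> 1. Solve (1) by Lemma 7 with $\delta=\min\{\varepsilon,1\}/3$.
> 2. For each set of positive weight, compute the optimal input and split its support by Lemma 4.
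> 3. Round by Lemma 6 with $s=4K^2\gamma/\varepsilon$.
> 4. Compute the optimal inputs for the resulting schedule.

*Proof of Theorem 3.* Algorithm 1 returns a schedule with load at most $z+3+3K\sqrt\nu+12K^2\gamma/\varepsilon$. Its cost is at most
$$(1+\delta)(1+\varepsilon/2)\,\mathrm{LP}(z)\le(1+\varepsilon)\,\mathrm{LP}(z).$$
The running time follows from Lemmas 4, 6 and 7. ∎

*Separation Principle:* Linear programming duality gives
$$\mathrm{LP}(z)=\max_{\pi\ge0}\Big\{\sum_i\min_S\Big[f_i(S)+\sum_{k\in S}\pi_k\Big]-z\sum_k\pi_k\Big\}.$$
Here each plant schedules itself over time and sees the other plants only through the prices $\pi_k$. Theorem 3 bounds the loss caused by this decoupling. It is a global counterpart of the separation that [1] observes within each ADMM iteration.

For stable plants, a bound also holds without spare channels.

**Proposition 8.** If all plants have type $(0,\gamma)$, then $\mathrm{OPT}(z)\le(1+4\gamma/\sqrt z)\,\mathrm{LP}(z)$.

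*Proof.* Let the plants draw their sets independently from an optimal solution of (1), and use the corresponding optimal inputs. All cores are empty. If $X_k$ plants request time $k$, grant a uniformly random $\min\{X_k,z\}$ of the requests, independently over $k$.

Condition on the set drawn by one requesting plant. Then $X_k-1$ has mean and variance at most $z$. Thus the conditional mean of $1/\theta_k-1=(X_k-z)^+/z$ is at most $(1+\sqrt z)/z\le2/\sqrt z$. Apply (4) and Lemma 4. ∎

## IV. Fundamental Limits

### A. The Square Root Is Necessary

**Theorem 9.** There are absolute constants $c_0>0$ and $n_0$ such that, for each fixed $n\ge n_0$, there is a positive integer $z\le n$ with the following property. Consider single-input plants of dimension at most $n$ with $Q=I$, $R=1$, $\alpha=0$ and $A$ diagonal with entries in $[7/4,2]$. Given such plants, a horizon $T$ and a number $J_*>0$, it is NP-hard to distinguish
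$$\mathrm{OPT}(z)\le J_*\qquad\text{from}\qquad\mathrm{OPT}(z+\lfloor c_0\sqrt n\rfloor)>2^{T/n}J_*.$$
Moreover, there are such instances with arbitrarily large $T$ and
$$\mathrm{OPT}(z+\lfloor c_0\sqrt n\rfloor)>2^{T/n}\,\mathrm{LP}(z).$$

*Proof.* See Appendix E. ∎

These plants have type $(n,16)$ by Proposition 2. Hence the term $\sqrt\nu$ has the optimal order in the gap bound of Theorem 3. Unless P = NP, the same is true for every polynomial-time algorithm that competes with $\mathrm{OPT}(z)$.

The reduction uses plants that have two prescribed economical schedules.

**Lemma 10.** Fix $r\ge1$. Let $2\le T_0\le T$, and let $S^+,S^-\subseteq\{0,\dots,T_0-1\}$ be disjoint sets of size $r$. In time polynomial in $T$, one can construct a plant of the form in Theorem 9, of dimension $2r-1$, such that:

1. $f(S^\pm)\le C_r4^{T_0}$, and either set suffices to steer the state to zero.
2. If $S\subseteq\mathcal T$ contains neither $S^+$ nor $S^-$ and $|S|\le2r-2$, then every input supported on $S$ gives $\|x_T\|^2\ge4^TT^{-C_r}$.

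The constant $C_r$ depends only on $r$.

*Proof.* See Appendix D. ∎

**Remark 11.** In the first case of the reduction, all states can be steered to zero with $z$ channels. In the second, this is impossible even with the spare channels. The feasibility problem of [6] is therefore also NP-hard in fixed dimension, with the same gap in the number of channels.

### B. Conditioning Cannot Be Ignored

No number of spare channels depending only on the dimension bounds the gap of (1).

**Proposition 12.** For every integer $c\ge0$ there are $N$, $z$ and a sequence of instances with four-dimensional plants, indexed by $T$, such that $\mathrm{LP}(z)\le22N$ and $\mathrm{OPT}(z+c)\to\infty$ as $T\to\infty$.

*Proof.* See Appendix F. ∎

## V. Conclusion

For plants of fixed dimension and bounded condition number, joint scheduling over controllers and time can be solved to near-global optimality with a bounded number of spare channels. For fixed accuracy, this number grows as the square root of the number of unstable modes, and the order is optimal. The constant inherited from the Komlós algorithm is large, and we make no claim of practical speed. Two questions remain open: the best dependence on $\gamma$ and $\varepsilon$, and a horizon-free $(1+\varepsilon)$ guarantee for poles on the unit circle when $Q\succ0$.

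## Appendix A: Proof of Proposition 2

Let $\mathcal U$ be the spectral subspace of the eigenvalues of modulus greater than one, and let $P_u$ be its spectral projection. Define
$$\Gamma_k=A^{k-1}(I-P_u)\quad(k\ge1),\qquad\Gamma_k=-(A|_{\mathcal U})^{k-1}P_u\quad(k\le0).$$
The difference $\Gamma_{k+1}-A\Gamma_k$ equals $I$ for $k=0$ and vanishes otherwise. So $\xi_k=\sum_{t=0}^{h-1}\Gamma_{k-t}Bu_t$ is a trajectory with input $u$, and $\xi_0\in\mathcal U$.

*Case 1.* The Fourier transform of $\Gamma$ is $(\lambda I-A)^{-1}$. Parseval's identity gives $J_h(\xi_0,u)\le\gamma\|u\|_R^2$. Since $\|u\|_R^2\le J_h(x,u)$, condition (2) holds with $W=\gamma R$.

*Case 2.* Let $a=\max_{|\lambda|=1}\|(\lambda I-\hat A)^{-1}\|$ and $W=R+a^2B'QB$. Parseval's identity gives the left inequality of (2). Along any trajectory $Bu_k=x_{k+1}-Ax_k$, so
$$\sum_{k<h}u_k'B'QBu_k\le(1+\|\hat A\|)^2\sum_{k\le h}x_k'Qx_k.$$
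As $a(1+\|\hat A\|)\ge1$, the right inequality follows.

*Case 3.* Here $\sum_{|k|\le T}\|\Gamma_k\|=O(T^j)$. Young's convolution inequality gives $J_h(\xi_0,u)\le O(T^{2j})\|u\|_R^2$. Conclude as in Case 1. ∎

## Appendix B: Proof of Lemma 6

*Configurations.* For each $(i,S)$ with $y^*_{i,S}>0$, take the optimal input $u$ supported on $S$ and apply Lemma 4. Call the result a *configuration* $\sigma$ of plant $i$. It has a core $\mathcal C_\sigma$, a flexible set $\mathcal F_\sigma$, numbers $e_{\sigma,k}$ (zero outside $\mathcal F_\sigma$), and cost
$$f_\sigma=J(x_{0,i},u)+\alpha_i|\operatorname{supp}u|\le f_i(S).$$
For weights $y$ on the configurations, define the linear functions
$$f(y)=\sum_\sigma y_\sigma f_\sigma,\qquad Y_k(y)=\sum_{\sigma:\,k\in\mathcal C_\sigma}y_\sigma,\qquad X_k(y)=\sum_{\sigma:\,k\in\mathcal F_\sigma}y_\sigma,\qquad E_k(y)=\sum_\sigma y_\sigma e_{\sigma,k}.$$
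Put $E=\sum_kE_k$. Lemma 4 gives $E(y)\le2\gamma f(y)$ for $y\ge0$.

*Initialization.* Let $L$ be the least positive integer such that $2^L$ is at least the number of configurations. Round each weight down to a multiple of $2^{-L}$, and give each plant's leftover mass to its cheapest configuration. The total mass moved is at most one. The result $y^L$ therefore satisfies
$$f(y^L)\le f^*,\qquad Y_k(y^L)+X_k(y^L)\le z+1.\tag{5}$$

We construct $y^{L-1},\dots,y^0$ so that $y^\ell$ consists of nonnegative multiples of $2^{-\ell}$ summing to one for each plant. Define capacities and congestion factors by
$$c_\ell=s(3/4)^\ell,\qquad b_k^L=X_k(y^L)+1,\qquad b_k^{\ell-1}=b_k^\ell+c_\ell,\qquad\rho_k^\ell=\max\{1,X_k(y^\ell)/b_k^\ell\}.$$
Let $\eta_\ell=K^2(2/3)^\ell/(2s)$ and $\kappa_\ell=\sum_{j=1}^\ell\eta_j\le K^2/s$. We will ensure that the potential
$$\Psi_\ell=f(y^\ell)+\sum_kE_k(y^\ell)(\rho_k^\ell-1+\kappa_\ell)$$
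satisfies $\Psi_{\ell-1}\le\Psi_\ell$.

*One rounding step.* Let $\ell\ge1$. Each plant has an even number of configurations for which $2^\ell y_\sigma^\ell$ is odd. Pair them within each plant, obtaining pairs $(\sigma_j,\tau_j)$. Given signs $\chi_j$, form $y^{\ell-1}$ by adding $2^{-\ell}\chi_j$ to the weight of $\sigma_j$ and subtracting it from that of $\tau_j$. The new weights have the required form, and
$$0\le y^{\ell-1}\le2y^\ell.\tag{6}$$

Apply Lemma 5 with
$$p_j=\frac{\mathbf 1_{\mathcal C_{\sigma_j}}-\mathbf 1_{\mathcal C_{\tau_j}}}{\lceil2\sqrt\nu\rceil},\qquad q_j=\mathbf 1_{\mathcal F_{\sigma_j}}-\mathbf 1_{\mathcal F_{\tau_j}},\qquad w_k=\frac{E_k(y^\ell)}{\rho_k^\ell b_k^\ell},$$
where $p_j=0$ if $\nu=0$. Every paired configuration has weight at least $2^{-\ell}$, so
$$\sum_j|q_j|_w^2\le\sum_kw_k2^\ell X_k(y^\ell)\le2^\ell E(y^\ell).$$
Writing $\Delta_k=X_k(y^{\ell-1})-X_k(y^\ell)$, we obtain
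$$|Y_k(y^{\ell-1})-Y_k(y^\ell)|\le3K\sqrt\nu\,2^{-\ell},\qquad\sum_kw_k\Delta_k^2\le K^22^{-\ell}E(y^\ell).\tag{7}$$
Reversing all signs preserves (6) and (7). We choose the orientation for which the linear function
$$y\mapsto f(y)+\sum_kE_k(y)(\rho_k^\ell-1+\kappa_{\ell-1})\tag{8}$$
is no larger at $y^{\ell-1}$ than at $y^\ell$.

Fix $k$, and write $\rho=\rho_k^\ell$ and $b=b_k^\ell$. Since $\Delta_k-\rho c_\ell\le\Delta_k^2/(4\rho c_\ell)$,
$$\frac{X_k(y^{\ell-1})}{b+c_\ell}\le\rho+\frac{\Delta_k-\rho c_\ell}{b+c_\ell}\le\rho+\frac{\Delta_k^2}{4c_\ell\rho b}.$$
The right side is at least one, so it also bounds $\rho_k^{\ell-1}$. By (6) and (7),
$$\sum_kE_k(y^{\ell-1})(\rho_k^{\ell-1}-\rho_k^\ell)\le\frac1{2c_\ell}\sum_kw_k\Delta_k^2\le\eta_\ell E(y^\ell).$$
Adding this to the inequality for (8) gives $\Psi_{\ell-1}\le\Psi_\ell$. As $\rho_k^L=1$, we conclude that
$$\Psi_0\le f(y^L)+\kappa_LE(y^L)\le(1+2K^2\gamma/s)f^*.$$

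*Granting transmissions.* The vector $y^0$ selects one configuration per plant. Grant all core transmissions. At time $k$, arrange the $X_k(y^0)$ flexible requests in a cycle. Grant $\min\{X_k(y^0),\lceil b_k^0\rceil\}$ consecutive ones, starting at a uniformly random position, independently over $k$.

Each request at time $k$ is granted with probability at least $1/\rho_k^0$, and refusals cannot increase the sparsity penalty. By (4), the expected cost is at most $\Psi_0$. By (5) and (7), the number of transmissions at time $k$ is always at most
$$Y_k(y^L)+3K\sqrt\nu+X_k(y^L)+2+3s\le z+3+3K\sqrt\nu+3s.$$

Finally, the cost of the repaired inputs is an explicit quadratic polynomial in the grant indicators. Each time has at most $N$ starting positions. The method of conditional expectations therefore finds an outcome of cost at most $\Psi_0$ in polynomial time. ∎

## Appendix C: Proof of Lemma 7

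Fix a plant with $m$ inputs and a horizon $h\le T$. Define the symmetric matrix $P(S)$ by $x'P(S)x=\min_{\operatorname{supp}u\subseteq S}J_h(x,u)$. Put $\kappa=9nmT\gamma$ and $\eta=\delta/(4T)$.

*Reduction to few transmissions.* We claim that every $S$ has a subset $S_0$ with $|S_0|\le n$ and
$$P(S)\preceq P(S_0)\preceq\kappa P(S).\tag{9}$$
Use input coordinates in which $W=I$. Among the columns of $V$ at times in $S$, choose a basis of their span with maximum volume. Let $S_0$ be the set of its times. By Cramer's rule, each of the other columns at times in $S$ has coefficients in $[-1,1]$ in this basis.

Hence every $u$ supported on $S$ has a counterpart $\bar u$ supported on $S_0$, with $V\bar u=Vu$ and $\|\bar u\|_W\le\sqrt{nmT}\,\|u\|_W$. By (3) and (2),
$$\sqrt{J_h(x,\bar u)}\le\sqrt{J_h(x,u)}+\|\bar u-u\|_W\le3\sqrt{nmT\gamma\,J_h(x,u)}.$$
This proves (9).

*Counting Riccati matrices.* Call $P$ and $\tilde P$ *close* if $P\preceq(1+\eta)\tilde P$ and $\tilde P\preceq(1+\eta)P$. The matrices $P(S)$ associated with one $S_0$ have a common kernel. On a complement of this kernel, choose coordinates with $P(S_0)=I$.

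These matrices then lie between $I/\kappa$ and $I$, and any two within spectral distance $\eta/\kappa$ are close. By a volume comparison, a family of matrices $P(S)$ with no close pair has at most
$$(T+1)^n(1+2\kappa/\eta)^{n^2}\tag{10}$$
members.

*A layered graph.* For $\zeta\in\{0,1\}$, define the Riccati map $\mathcal R_\zeta$ by
$$x'\mathcal R_\zeta(P)x=\min_v\big[x'Qx+v'Rv+(Ax+\zeta Bv)'P(Ax+\zeta Bv)\big].$$
If $P\preceq a\tilde P$ with $a\ge1$, then $\mathcal R_\zeta(P)\preceq a\mathcal R_\zeta(\tilde P)$.

Layer $T$ consists of $Q$. To form layer $k$, apply both maps to layer $k+1$ and greedily retain a maximal family with no close pair. From each $P$ in layer $k+1$, draw an arc labeled $\zeta$ to a retained matrix close to $\mathcal R_\zeta(P)$. Give this arc cost $\alpha\zeta$. Give each node $P$ of layer $0$ the terminal cost $x_0'Px_0$.

Every node is an exact matrix $P(S)$ for its remaining horizon. Hence (10) bounds the size of each layer. Each node is also a Schur complement of a rational matrix of polynomial size, so it has polynomial bit length.

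Paths from layer $T$ to layer $0$ correspond bijectively to sets $S\subseteq\mathcal T$. By induction over the layers, the cost of a path is within a factor $(1+\eta)^T$ of $f(S)$ in both directions.

*The flow problem.* Send a unit flow through each plant's graph. At each time, require the total flow on arcs labeled $1$ to be at most $z$. Minimizing the total cost is a linear program of polynomial size. Decomposing an optimal flow into paths gives a feasible point of (1) with polynomial support. Its value is at most $(1+\eta)^{2T}\mathrm{LP}(z)\le(1+\delta)\mathrm{LP}(z)$. ∎

## Appendix D: Proof of Lemma 10

We first prove an interpolation lemma. Related generic intersection properties appear in the theory of higher-order MDS codes [21].

**Lemma 13.** Let $\mathcal E_k$, $k\in\mathcal T$, be subspaces of $\mathbb R^2$ with $\sum_k\dim\mathcal E_k\le2d$. Suppose that each line through the origin lies in at most $d$ of them. Then there are real numbers $\mu_1,\dots,\mu_d$ such that no nonzero polynomial $\Phi(X)=\sum_k\phi_kX^k$ with $\phi_k\in\mathcal E_k$ vanishes at all of them.

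*Proof.* We use induction on $d$. The case $d=0$ is trivial.

*Case 1: for some line $\Lambda$, at most $d$ of the $\mathcal E_k$ are not contained in $\Lambda$.* Take distinct positive $\mu_j$. By Descartes' rule, a scalar polynomial with at most $d$ terms that vanishes at all of them is zero. Apply this to $\Phi$ modulo $\Lambda$, obtaining $\phi_k\in\Lambda$ for all $k$. At most $d$ of the $\mathcal E_k$ contain $\Lambda$, so a second application gives $\Phi=0$.

*Case 2: there is no such line.* The identity
$$\dim\mathcal E=\mathbf 1[\mathcal E\not\subseteq\Lambda]+\mathbf 1[\Lambda\subseteq\mathcal E]$$
shows that each line lies in at most $d-1$ of the subspaces. Let $a$ be the largest index with $\mathcal E_a\ne0$, and choose coordinates so that $\mathcal E_a$ contains the first axis. Let $b$ be the largest index for which $\mathcal E_b$ is not contained in that axis.

As $\mu_d\to\infty$, the linear functionals $\mu_d^{-a}\Phi_1(\mu_d)$ and $\mu_d^{-b}\Phi_2(\mu_d)$ tend to $(\phi_a)_1$ and $(\phi_b)_2$. Setting these two limits to zero replaces the $\mathcal E_k$ by subspaces whose total dimension is smaller by two. By induction, the two limits and evaluation at suitable $\mu_1,\dots,\mu_{d-1}$ together form an injective map on $\bigoplus_k\mathcal E_k$. Injectivity is an open condition, so a large finite $\mu_d$ works. ∎

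*Construction.* Put $d=2r-1$, $a=(2d)!$, $D=(2T)^d$ and $\delta=1/(4aD^a)$. Define
$$\mu_j=(1+\delta)^{(2T)^{j-1}}\quad(1\le j\le d),\qquad v_k=(\mu_1^k,\dots,\mu_d^k)'.$$
For $0\le k\le T$ we have $1\le\mu_j^k\le e^{\delta D/2}\le8/7$.

Any $2r$ vectors in $\mathbb R^d$ are dependent. We can therefore compute rational coefficients $p_k^\pm$, with largest absolute value one, such that
$$\sum_{k\in S^+}p_k^+v_k=\sum_{k\in S^-}p_k^-v_k.$$
Let $x_0$ be this common value, and put $A=2\operatorname{diag}(\mu_j^{-1})$ and $B=A\mathbf 1$. For fixed $r$, all data have bit length polynomial in $T$. The state is
$$x_t=A^t\Big(x_0+\sum_{k<t}2^{-k}u_kv_k\Big).\tag{11}$$

*Part 1.* Take $u_k=-2^kp_k^\pm$ on $S^\pm$. Then $\|x_t\|$ and $|u_t|$ are $O_r(2^t)$, and both vanish for $t\ge T_0$.

*Part 2.* Regard $p^+,p^-,q$ as arbitrary polynomials with exponents in $S^+,S^-,S$, respectively, and set
$$\Phi=(p^+-p^-,\ p^+-q).$$
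The three polynomials contribute in the pairwise independent directions $(1,1)$, $(1,0)$ and $(0,1)$. No exponent belongs to all three sets. So $\Phi$ determines $(p^+,p^-,q)$, and its coefficient spaces have total dimension $2r+|S|\le2d$.

The direction $(1,1)$ lies in $r+|S\cap S^-|\le d$ of these spaces. The direction $(1,0)$ lies in $r+|S\cap S^+|\le d$ of them. Any other direction lies in at most $|S|\le d$. By Lemma 13, the matrix $\mathcal M$ of the map
$$(p^+,p^-,q)\mapsto(\Phi(\mu_j))_{j\le d}$$
has a maximal minor that is a nonzero polynomial when the $\mu_j$ are treated as indeterminates.

We now bound this minor at our chosen nodes. It has degree less than $2T$ in each variable, and the absolute values of its integer coefficients sum to at most $a$. The substitution $\mu_j=X^{(2T)^{j-1}}$ keeps distinct monomials distinct. It yields a nonzero integer polynomial $g$ of degree less than $D$ with at most $a$ terms.

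Expand $g(1+X)=\sum_lg_lX^l$. The $g_l$ are integers with $|g_l|\le aD^l$. By Descartes' rule with multiplicities, the first nonzero one has index $l_0<a$. Hence
$$|g(1+\delta)|\ge\delta^{l_0}-2a(D\delta)^{l_0+1}\ge\delta^a/2.$$

The matrix $\mathcal M$ has $2d$ rows, at most $2d$ columns, and entries bounded by $8/7$. Its least singular value is therefore at least $T^{-O_r(1)}$.

Apply this to the constructed $p^\pm$ and to $q_k=-2^{-k}u_k$. The coefficient vector has norm at least one, and the first component of every $\Phi(\mu_j)$ vanishes. So $\|x_0-\sum_kq_kv_k\|\ge T^{-O_r(1)}$. The diagonal entries of the power $A^T$ are at least $(7/8)2^T$, and (11) completes the proof. ∎

## Appendix E: Proof of Theorem 9

An instance of *2-2 set splitting* is a family of four-element sets of $\pm1$ variables. A set is satisfied if its variables sum to zero. We use the following result [19, Lemma 3.2], which builds on [20]. There is $\varphi>0$ such that, with each variable in at most three sets, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least a fraction $\varphi$ of the sets.

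The amplification of this gap by a matrix follows [18], and the grouping into blocks follows [19]. We need an $\ell_1$ bound, so we use a Kashin-type sign matrix.

*Step 1: a sign matrix.* Let $w=\lfloor n/1536\rfloor$. There is $Z\in\{\pm1\}^{256w\times w}$ with
$$\|Zy\|_1\ge16w\|y\|\qquad\text{for all }y\in\{0,\pm2,\pm4\}^w.\tag{12}$$
Indeed, by the Paley–Zygmund inequality, a random row has inner product at least $\|y\|/2$ in absolute value with probability at least $3/16$. By Hoeffding's inequality, fewer than $32w$ rows do so with probability at most $e^{-2w}<5^{-w}$. A union bound proves (12). Since $n$ is fixed, $Z$ is a fixed matrix.

*Step 2: amplification.* Take disjoint copies of the instance to make it as large as needed. Each set meets at most eight others, so the sets can be colored with nine colors such that sets of one color are disjoint.

Pad each color class to a multiple of $w$ with disjoint sets on new variables, and split it into blocks of $w$ sets. Let $M$ be the resulting number of sets. Satisfiability is preserved, and in the negative case every assignment violates at least $\varphi M/2$ sets.

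Multiply the incidence matrix of each block on the left by $Z$, and stack the results into a matrix $G$. It has $256M$ rows and entries in $\{0,\pm1\}$. Each row has $4w$ nonzero entries. Column $i$ has $r_i\in\{256w,512w,768w\}$ nonzero entries.

A satisfying assignment $\chi$ has $G\chi=0$. By (12), a block with $t\le w$ violated sets contributes at least $32w\sqrt t\ge32\sqrt w\,t$ to $\|G\chi\|_1$. In the negative case, therefore,
$$\|G\chi\|_1\ge16\varphi\sqrt w\,M\qquad\text{for every }\chi.\tag{13}$$

*Step 3: the plants.* Set
$$z=2w,\qquad T_0=512M,\qquad T=T_0+\lfloor T_0/z\rfloor.$$
Label the first $T_0$ times by pairs $(j,\pm1)$, where $j$ is a row of $G$. For each variable $i$, use Lemma 10 to construct a plant with
$$S_i^\pm=\{(j,\pm G_{ji}):G_{ji}\ne0\}.$$
Its dimension is $2r_i-1\le n$. Moreover, $N\le T$ and $\sum_ir_i=zT_0$.

If every plant $i$ uses $S_i^{\chi_i}$, the number of transmissions at time $(j,\pm1)$ is
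$$z\pm(G\chi)_j/2.\tag{14}$$
Let $C_*$ be an integer bounding the three constants $C_{r_i}$, and put $J_*=C_*T4^{T_0}$. In the satisfiable case, $\mathrm{OPT}(z)\le J_*$. In every case, giving weight $1/2$ to each $S_i^\pm$ shows that $\mathrm{LP}(z)\le J_*$.

*Step 4: the negative case.* Let $c=\lfloor c_0\sqrt n\rfloor$. Suppose that a schedule has load at most $z+c$ and that Part 2 of Lemma 10 applies to none of its plants.

Let $\mathcal B$ be the set of plants for which $S_i$ contains neither $S_i^+$ nor $S_i^-$. Each of them transmits at least $2r_i-1$ times, and every other plant transmits at least $r_i$ times. Counting transmissions gives
$$\sum_{i\in\mathcal B}(r_i-1)\le(z+c)T-zT_0\le(2c+1)T_0.$$
Hence $\sum_{i\in\mathcal B}r_i\le(4c+2)T_0$.

For $i\notin\mathcal B$, choose $\chi_i$ with $S_i^{\chi_i}\subseteq S_i$. Choose the remaining signs arbitrarily. By (14), the excess of the schedule $(S_i^{\chi_i})_i$ over $z$, summed over time, is $\|G\chi\|_1/2$. The plants outside $\mathcal B$ have load at most $z+c$, so
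$$\|G\chi\|_1/2\le cT_0+\sum_{i\in\mathcal B}r_i\le(5c+2)T_0.$$
With (13), this gives $5c+2\ge\varphi\sqrt w/64$. That is false when $c_0$ is a sufficiently small absolute constant and $n\ge n_0$.

Thus every schedule of load at most $z+c$ has a plant with $\|x_T\|^2\ge4^TT^{-C_*}$. Since $T\le2T_0$ and $z\le n/2$,
$$\frac{\mathrm{OPT}(z+c)}{J_*}\ge\frac{2^{T/z}}{4C_*T^{C_*+1}}>2^{T/n}$$
for all sufficiently large $T$. This proves the hardness statement. The bound $\mathrm{LP}(z)\le J_*$, applied to negative instances, proves the last statement. ∎

## Appendix F: Proof of Proposition 12

For a prime $p\ge5$, put $\lambda=2e^{2\pi\mathrm i/p}$. Consider the plant with state $(a,w,y)\in\mathbb R\times\mathbb C\times\mathbb R$, input $(v,u)\in\mathbb C\times\mathbb R$ and dynamics
$$a_{k+1}=2a_k,\qquad w_{k+1}=\lambda(w_k+v_k),\qquad y_{k+1}=a_k-\operatorname{Re}w_k+u_k.$$
Its initial state is $(1,0,0)$, its state cost is $y^2$, and its input cost is $|v|^2+8^{-T}u^2$. Take $3(c+1)$ distinct such primes and $(p-1)/2$ copies of the plant for each. Put $z=N-c-1$.

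*The relaxation.* Each plant chooses a residue $j$ modulo $p$ and a time $\tau\in\{0,1\}$ uniformly. It applies $v_\tau=\lambda^\tau e^{-2\pi\mathrm ij/p}$. For $k\ge2$ it applies
$$u_k=-2^k\big(1-\cos(2\pi(k-j)/p)\big),$$
which vanishes when $k\equiv j\pmod p$. All other inputs are zero.

Then $y_1=1$, $|y_2|\le4$ and $y_k=0$ for $k\ge3$. The input cost is at most $5$, so the total is at most $22$. The expected load is $N/2\le z$ at times $0$ and $1$. At later times it is $N-\sum_p(p-1)/(2p)\le z$. Hence $\mathrm{LP}(z)\le22N$.

*Integral schedules.* Suppose that $\mathrm{OPT}(N-1)$ stays bounded along a sequence $T\to\infty$. Then all $v_k$ and $y_k$ are uniformly bounded. Let $P$ be the product of the primes, and consider the last $P$ times.

On this window, $\omega_k=\lambda^{-k}w_k=\sum_{t<k}\lambda^{-t}v_t$ is bounded and varies by $O(2^{-T})$. After passing to a subsequence, it converges for each plant to a limit $\omega$. If a plant is silent at time $k$, then
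$$y_{k+1}=2^k\big(1-\operatorname{Re}(\omega_ke^{2\pi\mathrm ik/p})\big).$$
For large $T$, each silent time in the window must therefore satisfy $\operatorname{Re}(\omega e^{2\pi\mathrm ik/p})=1$. At most two residues do so, because a line meets a circle in at most two points.

The $(p-1)/2$ plants associated with $p$ thus leave a residue class on which all of them transmit. By the Chinese remainder theorem, all $N$ plants transmit at some time in the window. This contradicts the load bound $N-1=z+c$. ∎
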